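# CORNER SINGULARITIES AND THE CURSE OF DIMENSIONALITY IN ADDITIVE APPROXIMATION

Claude

*Autonomous unpublished manuscript*

Let $X$ range over a known convex polytope in $\mathbb R^J$ on which every coordinate has a unique minimum point and a unique maximum point. Suppose that the regression function $f$ of $Y$ on $X$ and the density of $X$ are unknown and $p$-smooth, that the density is bounded away from zero, and that the conditional variance is bounded. Let $f^*$ be the closest additive approximation to $f$. The optimal mean squared error for estimating $f^*$ is shown to be $n^{-2r}$, to within a power of $\log n$, where $r=\min\{p/(2p+1),\ 1/2-\sigma/(2p+J)\}$ and $\sigma\in[0,J/2)$ is computed from the vertices of the polytope. If $J=2$, then $\sigma=0$. If $J\ge3$, there are arbitrarily small shears of the cube on which the closest additive approximation to some polynomial is unbounded. As $J\to\infty$, there are parallelepipeds with $\sigma/J\to1/2$, the value that corresponds to the full $J$-dimensional rate.

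*AMS subject classifications.* Primary 62G20; secondary 62G08, 45E10.

*Key words and phrases.* Additivity, design region, Mellin transform, rate of convergence.

**1. Introduction.** Consider a random vector $X=(X_1,\dots,X_J)$, $J\ge 2$, with density $g$, and a response $Y$ with regression function $f$. Among the functions $u(x)=u_1(x_1)+\dots+u_J(x_J)$, let $f^*$ minimize $E[(f(X)-u(X))^2]$. Stone (1985) showed that if $X$ ranges over the cube $C=[0,1]^J$ and $f^*$ is $p$-smooth, $p>1/2$, then $f^*$ can be estimated at the one-dimensional rate $n^{-2p/(2p+1)}$, whether or not $f$ is additive.

The smoothness assumption in that theorem concerns $f^*$, which is the solution of a system of integral equations. One is more likely to have an opinion about the smoothness of $f$ and $g$. Does their smoothness pass to $f^*$? If not, does the reduction of dimensionality survive?

On the cube the first answer is yes. On other convex regions both answers can be no. At a vertex where three or more covariates are extreme at once, $f^*$ can have an infinite singularity, even if $f$ is a polynomial and $g$ is constant. A strong enough singularity magnifies the uncertainty about $g$ near that vertex until it determines the rate of convergence.

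Section 2 reviews the rectangular case and earlier work. In Section 3 an exponent is attached to each polytope in general position, and in Section 4 the optimal rate is expressed in terms of it. Sections 5–7 contain the proofs.

**2. Rectangular design regions.** Write $f^*=\sum_j u_j$ and let $g_j$ be the density of $X_j$. The normal equations are

$$u_j(x_j)g_j(x_j)=\int\Big(f(x)-\sum_{l\ne j}u_l(x_l)\Big)g(x)\prod_{l\ne j}dx_l,\qquad 1\le j\le J. \tag{1}$$

On the cube, the domain of integration does not depend on $x_j$. If $f$ and $g$ are $p$-smooth and $g$ is bounded away from zero, differentiation under the integral sign shows that $u_j$ is $p$-smooth. On other regions the domain moves with $x_j$, and it may shrink to a point at the ends of the range of $x_j$.

Breiman and Friedman (1985) studied equations such as (1) under compactness assumptions. Stone (1994) and Huang (1998) extended the rate theory to interaction models, again on product regions and with smoothness imposed on the approximation itself. Mammen, Linton and Nielsen (1999) treated backfitting on a rectangle as a projection. For correctly specified models, Wahl (2014) gave risk bounds in terms of angles between subspaces, and Lee et al. (2015) estimated multiplicative densities on nonrectangular regions. Ferrere, Gamboa and Loubes (2026) showed that rough marginal densities can govern the rate in additive regression with an unknown design; here $g$ will be as smooth as $f$. We know of no earlier study of the singularities that the shape of the region creates in $f^*$.

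Several tools are borrowed. The Mellin transform is used as in the work of Kondrat'ev (1967) on elliptic equations near a conical point. The presence of a singularity is detected by a dual singular function, as in Maz'ya and Plamenevskii (1977). The estimate combines the smoothed least squares criterion of Mammen, Linton and Nielsen (1999) with projected stochastic approximation (see Nemirovski et al., 2009).

**3. Polytopes and their exponents.** Let $\Omega$ denote the region over which $X$ ranges.

CONDITION A. $\Omega$ is a compact convex polytope of volume one, on which each coordinate $x_j$ attains its minimum at only one point and its maximum at only one point.

Almost every rotation of a convex polytope of volume one satisfies this condition. The points at which some coordinate is extreme will be called *tips*. Given a tip $v$, let $S=S_v$ be the set of $j$ such that $x_j$ is extreme at $v$. Whenever a single tip is under discussion, it is moved to the origin and the axes are reflected so that $x_j\ge0$ on $\Omega$ for $j\in S$.

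Near the origin, $\Omega$ coincides with a closed convex cone $K$. By Condition A, $x_j/|x|$ is bounded away from zero on $K\setminus\{0\}$ for $j\in S$. Thus the section $K_j=\{x\in K:x_j=1\}$ is compact; let $\alpha_j$ be its $(J-1)$-dimensional volume. For complex $\lambda$ define the matrix $G(\lambda)$ by

$$G_{jl}(\lambda)=\alpha_j^{-1}\int_{K_j}x_l^\lambda,\qquad j,l\in S. \tag{2}$$

The equation $G(\lambda)b=0$ says that the additive function $\sum_{l \in S} b_lx_l^\lambda$ has mean zero on each section $K_j$. Such a function is square integrable near the tip if $\operatorname{Re}\lambda>-J/2$, and it is unbounded if $\operatorname{Re}\lambda<0$ and $b\neq0$.

By Lemma 2 below, $\det G$ has finitely many zeros in the strip $-J/2<\operatorname{Re}\lambda<0$. Let $\sigma_v$ be the largest value of $-\operatorname{Re}\lambda$ over these zeros, with $\sigma_v=0$ if there are none. The *exponent* of $\Omega$ is

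$$\sigma=\max_v\sigma_v\in[0,J/2).$$

For the planar cone $e^{-L}x_1\le x_2\le e^Lx_1$, the zeros of $\det G$ satisfy $\sinh((\lambda+1)L)=\pm(\lambda+1)\sinh L$. This resembles the equation for viscous eddies in a corner (Moffatt, 1964).

The main examples will be parallelepipeds $AC$, rescaled to have volume one. Here $A$ is a nonsingular matrix with no zero entries, so Condition A holds. Let $\Omega_\varepsilon$, $0<\varepsilon<1$, denote the *sheared cube*, for which $A$ has ones on the diagonal and $\varepsilon$ elsewhere.

An informal argument shows what happens there. If one coordinate equals a very small number $s$, the others are of order $s/\varepsilon$. If all the components equal $u$ and $f(0)=0$, then (1) reads roughly $u(s)=-(J-1)u(s/\varepsilon)$. Each component corrects for all of the others, and when $J\ge3$ the corrections grow as the tip is approached.

**4. Rates of convergence.** Write $p=k+\beta$, where $k\ge0$ is an integer and $0<\beta\le1$, and fix $M\ge2$. Let $\mathscr H$ consist of the functions on $\Omega$ whose derivatives of orders $0,\dots,k$ are bounded by $M$ and whose derivatives of order $k$ are Hölder continuous with exponent $\beta$ and constant $M$.

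CONDITION B. $X$ has a density $g$ on $\Omega$ with $g\ge1/M$, and $\operatorname{Var}(Y\mid X)\le M$.

CONDITION C. $f\in\mathscr H$ and $g\in\mathscr H$.

Let $\|\cdot\|$ be the norm of $L^2(\Omega)$ under Lebesgue measure. Let $\mathscr A$ be the space of sums $\sum_j u_j(x_j)$ with each term in $L^2(\Omega)$. By Lemma 1 below, $\mathscr A$ is closed, so $f^*\in\mathscr A$ exists. The same lemma shows that estimating $f^*$ is equivalent to estimating its mean and its centered components. Set

$$R_n=\inf_{\hat f_n}\sup E\|\hat f_n-f^*\|^2,\qquad r=\min\Big\{\frac p{2p+1},\ \frac12-\frac{\sigma}{2p+J}\Big\}.$$

The infimum is over estimates based on a random sample of size $n$, and the supremum is over distributions satisfying Conditions B and C. The quantities $\Omega$, $p$ and $M$ are regarded as known.

THEOREM 1. *Suppose that Condition A holds. Then there are positive constants $c_1,c_2,\kappa$ such that, for $n$ sufficiently large,*

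$$c_1n^{-2r}\le R_n\le c_2n^{-2r}(\log n)^\kappa. \tag{3}$$

*The logarithmic factor can be omitted if $2\sigma<(2p+J)/(2p+1)$. If $g$ is known, a mean squared error of order $n^{-2p/(2p+1)}$ is attainable, whatever the value of $\sigma$.*

Thus the exponent $2r$ has its one-dimensional value if and only if $2\sigma\le(2p+J)/(2p+1)$. The proof shows that the slower rate persists even when $f$ is a known polynomial and there is no noise.

THEOREM 2. *Suppose that Condition A holds and that $X$ is uniformly distributed on $\Omega$. Let $v$ be a tip such that either $\sigma_v>1/2$, or $\sigma_v>0$ and $S_v=\{1,\dots,J\}$. Then*

$$\int_\Omega|f^*|^{J/\sigma_v}=\infty$$

*for every continuous $f$ outside a proper subspace that is closed in the supremum norm. In particular, this is so for some polynomial $f$.*

THEOREM 3. *The exponents of polytopes satisfying Condition A have the following properties.*

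(i) *If at most two coordinates are extreme at each tip, then $\sigma=0$.*

(ii) *For fixed $J\ge3$, the origin is a tip of $\Omega_\varepsilon$ at which all coordinates are extreme, and $\liminf_{\varepsilon\to0}\sigma_0\log(1/\varepsilon)\ge\log(J-1)$.*

(iii) *For $\Omega_\varepsilon$ with $\varepsilon=J^{-5/2}$, $\liminf_{J\to\infty}\sigma\ge2/3$.*

(iv) *There are parallelepipeds, one in each dimension $J$, such that $\sigma/J\to1/2$ as $J\to\infty$.*

Together these theorems give the following result.

COROLLARY 1. (i) *If $J=2$ and Condition A holds, then $R_n$ is of exact order $n^{-2p/(2p+1)}$.*

(ii) *If $J\ge3$ and $\varepsilon$ is sufficiently small, there is a polynomial whose closest additive approximation under the uniform distribution on $\Omega_\varepsilon$ is unbounded.*

(iii) *If $J$ is sufficiently large, $\varepsilon=J^{-5/2}$ and $p\ge2J$, then $r<p/(2p+1)$ on $\Omega_\varepsilon$.*

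(iv) *Given $\eta>0$, in every sufficiently large dimension there is a parallelepiped on which $2r\le(2p+\eta J)/(2p+J)$ for all $p>0$.*

In (iii), the correlations between the covariates under the uniform distribution are less than $3J^{-5/2}$. The bound in (iv) should be compared with $2p/(2p+J)$, the exponent for estimating an unrestricted function of $J$ variables. We have not determined the smallest $J$ for which the one-dimensional rate can fail, nor whether the logarithm in (3) is ever needed.

**5. Proofs of Theorems 1 and 2.** Condition A is assumed from now on. The letter $c$ denotes positive constants that depend only on $\Omega$, $p$ and $M$ and may differ at each appearance. Let $\Pi$ and $P_j$ be the orthogonal projections of $L^2(\Omega)$ onto $\mathscr A$ and onto the functions of $x_j$.

Let $\Delta(x)$ be the distance from $x$ to the nearest tip, and let $a_j(s)$ be the volume of the section of $\Omega$ on which $x_j=s$. At a tip with $j\in S$, $a_j(s)=\alpha_js^{J-1}$ for small $s>0$. Also, $a_j$ is bounded away from zero on compact subsets of the interior of the range of $x_j$. Hence

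$$a_j(x_j)\ge c\,\Delta(x)^{J-1}\quad\text{on }\Omega. \tag{4}$$

LEMMA 1. *Let $u=\sum_j u_j\in\mathscr A$ and let $\bar u_j$ be the mean of $u_j$ over $\Omega$. Then $\|u_j-\bar u_j\|\le c\|u\|$. Moreover, $\mathscr A$ is closed and $\|\Pi w\|^2\le c\sum_j\|P_jw\|^2$ for $w\in L^2(\Omega)$.*

PROOF. The inequality of Nečas states that $\|w-\bar w\|\le c\sum_l\|\partial_lw\|_{H^{-1}}$ for $w\in L^2$ on a bounded, connected Lipschitz domain (Girault and Raviart, 1986, Chapter I, Corollary 2.1). Apply it to $w=u_j$. Since $\partial_lu_j=0$ for $l\ne j$ and $\partial_ju_j=\partial_ju$, the right side is at most $c\|u\|$.

Consequently the components can be chosen, linearly in $u$, so that $\|u_j\|\le c\|u\|$. This choice will always be made, and it shows that $\mathscr A$ is closed. Finally, as in Lemma 6 of Stone (1985), $u=\Pi w$ satisfies

$$\|u\|^2=\sum_j\langle u_j,P_jw\rangle\le c\|u\|\sum_j\|P_jw\|.\qquad\square$$

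The next three results are proved in Section 7. Set $\gamma_0=2p(J-1)/(2p+1)$, so that $\gamma_0<J-1$.

LEMMA 2. *At each tip, $G$ is entire and $\alpha_jG_{jl}(\lambda)=\alpha_lG_{lj}(-J-\lambda)$. The matrix $(\alpha_jG_{jl}(\lambda))$ is positive definite when $\operatorname{Re}\lambda=-J/2$. In each vertical strip, $G(\lambda)$ tends uniformly to the identity as $|\operatorname{Im}\lambda|\to\infty$, and $\det G$ has finitely many zeros.*

LEMMA 3. *There is a constant $\kappa>0$ such that, under Conditions B and C,*

$$\int_\Omega(f^*)^2\Delta^{-\gamma}\le c\,(J-2\sigma-\gamma)^{-\kappa}\quad\text{whenever }0\le\gamma\le\gamma_0\text{ and }\gamma<J-2\sigma.$$

LEMMA 4. *Let $v$ be as in Theorem 2. Then there are a complex-valued $C^\infty$ function $\psi$, with compact support in the interior of $K$, and a nonzero bounded linear functional $\Lambda$ on the continuous functions on $\Omega$ such that*

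$$\lim_{t\downarrow0}\ t^{\sigma_v-J}\Big|\int_\Omega(f-\Pi f)(x)\,\psi(x/t)\,dx\Big|=|\Lambda f|.$$

PROOF OF THEOREM 2. Here $f^*=\Pi f$. If $f^*\in L^{J/\sigma_v}$, Hölder's inequality shows that the integral in Lemma 4 is $o(t^{J-\sigma_v})$. Hence $\Lambda f=0$. Since polynomials are dense, $\Lambda$ does not vanish on all of them. $\square$

LEMMA 5. *Suppose that Conditions B and C hold. Let $\mathscr F$ be a closed convex subset of $\mathscr A$ containing $0$ and $f^*$. For $u\in\mathscr F$ let $Z_u\in L^2(\Omega)$ be computed from $u$ and one observation, and suppose that*

$$\|EZ_u-(f-u)g\|^2\le\rho\quad\text{and}\quad E\|\Pi Z_u\|^2\le n\rho.$$

*Set $\hat f_0=0$. Let $\hat f_i$ be the point of $\mathscr F$ closest to $u+2M(i+1)^{-1}\Pi Z_u$, where $u=\hat f_{i-1}$ and $Z_u$ uses the $i$th observation. Then $E\|\hat f_n-f^*\|^2\le5M^2\rho$.*

PROOF. For fixed $u$, set $e=u-f^*\in\mathscr A$. Since $\int(f-f^*)eg=0$,

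$$E\langle e,\Pi Z_u\rangle\le-\int e^2g+\|e\|\rho^{1/2}\le-\frac{\|e\|^2}{2M}+\frac{M\rho}2.$$

Projection onto $\mathscr F$ does not increase the distance to $f^*$. Thus $m_i=E\|\hat f_i-f^*\|^2$ satisfies

$$m_i\le\frac{i-1}{i+1}\,m_{i-1}+\frac{2M^2\rho}{i+1}+\frac{4M^2n\rho}{(i+1)^2}.$$

Multiply by $i(i+1)$ and sum over $1\le i\le n$. $\square$

PROOF OF THEOREM 1. Set $t=n^{-1/(2p+J)}$.

*The upper bound.* Choose a ball $B\subset\Omega$. Let $\pi_1,\pi_2,\dots$ be an orthonormal basis, in $L^2(B)$, of the polynomials of degree at most $k$. For $x\in\Omega$ and $0<h\le1$ set

$$W_1(x,y)=1_B(y)\sum_m\pi_m(x)\pi_m(y),\qquad W_h(x,y)=h^{-J}W_1\big(x,\,x+(y-x)/h\big).$$

By convexity, $W_h(x,\cdot)$ is supported in $\Omega$, within distance $ch$ of $x$. It is bounded by $ch^{-J}$ and reproduces polynomials of degree $k$ at $x$. Taylor's theorem therefore gives

$$\Big|\int W_h(x,y)\phi(y)\,dy-\phi(x)\Big|\le ch^p\quad\text{for }\phi=g\text{ and }\phi=fg. \tag{5}$$

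Observe also that if $Z$ vanishes outside a ball of radius $h$, Schwarz's inequality on each section yields

$$\|P_jZ\|^2\le\int_\Omega Z(x)^2\min\{1,\ ch^{J-1}/a_j(x_j)\}\,dx. \tag{6}$$

The bandwidth will be larger near the tips. Set

$$D(x)=\max(t,\Delta(x)),\qquad h(x)=t\,\big(t/D(x)\big)^{(J-1)/(2p+1)},$$

so that $h^{2p+1}D^{J-1}=1/n$. Define

$$Z_u(x)=(Y-u(x))\,W_{h(x)}(x,X).$$

By (5),

$$\|EZ_u-(f-u)g\|^2\le c\int(1+u^2)h^{2p}. \tag{7}$$

If $Z_u(x)\ne0$, then $|x-X|\le ch(x)\le ct$. Hence $D(x)/D(X)$ and $h(x)/h(X)$ are bounded away from zero and infinity. It follows that $Z_u$ vanishes outside a ball of radius $ch(X)$. By (4), (6) and Lemma 1,

$$\|\Pi Z_u\|^2\le c\int Z_u^2\,(h/D)^{J-1}.$$

Since $EZ_u(x)^2\le c(1+u(x)^2)h(x)^{-J}$,

$$E\|\Pi Z_u\|^2\le c\int(1+u^2)h^{-1}D^{1-J}=cn\int(1+u^2)h^{2p}. \tag{8}$$

Let $\gamma$ be as in Lemma 3. Let $Q$ be the larger of one and the bound in that lemma, and set $\mathscr F=\{u\in\mathscr A:\int u^2\Delta^{-\gamma}\le Q\}$. This set is convex, and it is closed by Fatou's lemma. Now

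$$h^{2p}=t^{2p}(t/D)^{\gamma_0}\le t^{2p+\gamma}\Delta^{-\gamma}.$$

So (7), (8) and Lemma 5 give $R_n\le cQt^{2p+\gamma}$.

The inequality $2\sigma<(2p+J)/(2p+1)$ is equivalent to $\gamma_0<J-2\sigma$. When it holds, take $\gamma=\gamma_0$ and note that $t^{2p+\gamma_0}=n^{-2p/(2p+1)}$. Otherwise take $\gamma=J-2\sigma-1/\log n$. In both cases the asserted upper bound follows.

If $g$ is known, use the constant bandwidth $h=n^{-1/(2p+1)}$ and set $Z_u(x)=YW_h(x,X)-u(x)g(x)$. Let $\mathscr F$ be a sufficiently large ball in $\mathscr A$. The integral of $1/a_j(x_j)$ over $\Omega$ is the length of the range of $x_j$, so (6) gives $E\|\Pi Z_u\|^2\le c/h=cnh^{2p}$. By (5), Lemma 5 applies with $\rho=ch^{2p}$.

*The lower bound.* First take $g=1$ and standard normal errors, and let $f$ depend only on $x_1$. Then $f^*=f$ and the pairs $(X_1,Y)$ are sufficient. The univariate lower bound of Stone (1982), applied on an interior interval, gives $R_n\ge cn^{-2p/(2p+1)}$. This is all that is needed if $\sigma\le1/2$.

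Suppose that $\sigma>1/2$ and choose a tip with $\sigma_v=\sigma$. Choose a polynomial $f\in\mathscr H$ with $\Lambda f\ne0$, and let $Y=f(X)$. Set $e=f-\Pi f$. By Lemma 4, for large $n$ either the real or the imaginary part of $\psi$, say $\phi$, satisfies

$$\Big|\int e(x)\phi(x/t)\,dx\Big|\ge ct^{J-\sigma}.$$

Compare the uniform density with

$$\tilde g(x)=\big(1+\eta t^p\phi(x/t)\big)/z,$$

where $z=1+O(\eta t^{p+J})$ is the normalizing constant. For a small fixed $\eta>0$, both densities satisfy Conditions B and C. Moreover, $\int(\tilde g-1)^2\le c\eta^2t^{2p+J}=c\eta^2/n$. Thus $\eta$ can be chosen so that the total variation distance between the two sampling distributions is at most $1/2$.

Let $\tilde f$ be the closest additive approximation to $f$ under $\tilde g$. Fix $j\in S$. Let $w$ be the indicator of $\{x_j\le ct\}$, with $c$ so large that $w=1$ on the support of $\phi(\cdot/t)$. Then $w\in\mathscr A$ and $\|w\|\le ct^{J/2}$. The two sets of normal equations give

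$$\int(\tilde f-\Pi f)\,w\,\tilde g=\int e\,w\,\tilde g=\frac{\eta t^p}{z}\int e(x)\phi(x/t)\,dx.$$

By Schwarz's inequality, $\|\tilde f-\Pi f\|\ge ct^{p+J/2-\sigma}$. The usual two-point bound now yields

$$R_n\ge ct^{2p+J-2\sigma}=cn^{-1+2\sigma/(2p+J)}.\qquad\square$$

**6. Proof of Theorem 3.** (i) If $S$ has one element, then $G=1$. If $S=\{j,l\}$, then $\det G=1-G_{jl}G_{lj}$. On the real axis $G_{jl}G_{lj}$ is positive and log-convex. It equals one at $0$, and by Lemma 2 it is less than one at $-J/2$. So it is less than one on $[-J/2,0)$. Since $|G_{jl}(\lambda)|\le G_{jl}(\operatorname{Re}\lambda)$, and likewise for $G_{lj}$, there are no zeros in the strip.

The remaining parts concern the origin in a parallelepiped $AC$. Suppose that rows $j$ and $l$ of $A$ are positive, and let $x=AU$ be uniformly distributed on $K_j$. Then the variables $V_m=A_{jm}U_m$ are uniformly distributed on the standard simplex. Hence

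$$G_{jl}(\lambda)=ER^\lambda,\qquad R=\sum_{m=1}^JV_mA_{lm}/A_{jm}. \tag{9}$$

In each example all the off-diagonal entries of $G$ will equal a single function $\varphi$. Then every zero of $1+(|S|-1)\varphi$ is a zero of $\det G$.

(ii) For $\Omega_\varepsilon$,

$$R=\varepsilon V_j+V_l/\varepsilon+(1-V_j-V_l).$$

Set $L=\log(1/\varepsilon)$. Then $|\log R|\le L$, and $(\log R)/L\to1$ almost surely as $\varepsilon\to0$. So $\varphi(z/L)\to e^z$ uniformly on compact sets. By Hurwitz's theorem, $1+(J-1)\varphi$ has a zero $\lambda$ with $L\lambda\to-\log(J-1)+\pi\mathrm i$.

(iii) Now set $L=\tfrac32\log J$ and $T=e^{-L}R=J\varepsilon R$. Then $JV_l\le T\le JV_l+J^{-3/2}$. The variable $JV_l$ has mean one and density at most one, and it converges in distribution to a standard exponential variable. Thus $T$ has the same limit, and $ET$ and $ET^{-9/10}$ are bounded. It follows that

$$(J-1)\,\varphi(-2/3+z/L)=\frac{J-1}{J}\,e^z\,ET^{-2/3+z/L}\to\Gamma(1/3)\,e^z$$

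uniformly on compact sets. Since $1+\Gamma(1/3)e^z$ has a zero, $\det G$ has zeros that converge to $-2/3$.

(iv) Fix an integer $d\ge6$. Set $\ell=\log(d-1)$, $\tau=4\ell$, $q=\lfloor J/(2d)\rfloor$ and $\eta=(\tau/(2q))^{1/2}$. Choose $d$ disjoint blocks of $2q$ columns each. For $j\le d$, let row $j$ of $A$ equal $e^\eta$ on half of the $j$th block, $e^{-\eta}$ on the other half, and $1$ elsewhere. These rows are linearly independent. Complete them to a nonsingular matrix by rows having nonzero entries of both signs. Then $S=\{1,\dots,d\}$ at the origin.

For $j\ne l$ in $S$, the ratios $\rho_m=A_{lm}/A_{jm}$ take each of the values $e^{\eta}$ and $e^{-\eta}$ exactly $2q$ times and otherwise equal one. As $J\to\infty$,

$$\max_m|\rho_m-1|\to0,\qquad\sum_m(\rho_m-1)\to\tau,\qquad\sum_m(\rho_m-1)^2\to2\tau.$$

Write $V_m=\xi_m/T$, where the $\xi_m$ are independent standard exponential variables and $T=\sum_m\xi_m$ is independent of $V$. Then $T(R-1)=\sum_m(\rho_m-1)\xi_m$. For real $s$ and large $J$,

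$$Ee^{sT(R-1)}=\prod_m\big(1-s(\rho_m-1)\big)^{-1}\to e^{\tau s(1+s)}.$$

Since $T/J\to1$ in probability, $J(R-1)$ and hence $J\log R$ converge in distribution to the normal law with mean $\tau$ and variance $2\tau$. By Jensen's inequality, $Ee^{sJ(R-1)}\le Ee^{sT(R-1)}$. Also $|\log R|\le2|R-1|$ for large $J$. So each exponential moment of $J\log R$ remains bounded, and

$$\varphi(Jz)\to e^{\tau z(1+z)}$$

uniformly on compact sets of complex $z$.

The function $1+(d-1)e^{\tau z(1+z)}$ vanishes when $(z+1/2)^2=\pi\mathrm i/(4\ell)$. One such $z$ has real part $-1/2+(\pi/(8\ell))^{1/2}$, which lies in $(-1/2,0)$. By Hurwitz's theorem,

$$\liminf_{J\to\infty}\sigma/J\ge1/2-(\pi/(8\ell))^{1/2}.$$

Letting $d$ tend to infinity sufficiently slowly with $J$ completes the proof. $\square$

**7. Proofs of Lemmas 2, 3 and 4.**

PROOF OF LEMMA 2. On $K_j$, each $x_l$ with $l\in S$ ranges over a compact subset of $(0,\infty)$, and it has a density if $l\ne j$. Thus $G$ is entire, and the Riemann–Lebesgue lemma gives its limit in vertical strips. The statement about zeros follows.

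Let $F$ be continuous on $K\setminus\{0\}$ and homogeneous of degree $-J$. Its integral over $\{x\in K:1\le x_j\le T\}$ equals $\log T\int_{K_j}F$. Replacing $j$ by another element of $S$ changes this integral by an amount that stays bounded as $T\to\infty$. Hence $\int_{K_j}F$ does not depend on $j\in S$. The choice $F=x_l^\lambda x_j^{-J-\lambda}$ gives the symmetry relation.

If $\operatorname{Re}\lambda=-J/2$, then $-J-\lambda=\bar\lambda$. So, for any $m\in S$,

$$\sum_{j,l}\bar b_j\alpha_jG_{jl}(\lambda)b_l=\int_{K_m}\Big|\sum_lb_lx_l^\lambda\Big|^2.$$

For $\lambda\ne0$ the functions $x_l^\lambda$ are linearly independent on $K$, as is seen by differentiation. Therefore the right side is positive for $b\ne0$. $\square$

PROOF OF LEMMA 3. Write $u=f^*=\sum_j u_j$, where $\|u_j\|\le c$, and set $I(\gamma)=\int_\Omega u^2\Delta^{-\gamma}$. Set $\theta=\min(p,1)$ and $\gamma'=\max(0,\gamma-2\theta)$. Since $I(0)\le c$, it suffices to find a constant $\kappa'$ such that

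$$I(\gamma)\le c\,(J-2\sigma-\gamma)^{-\kappa'}\big(1+I(\gamma')\big). \tag{10}$$

A bounded number of iterations of (10) then gives the lemma.

Fix a tip, and let $U$ be the set of points of $K$ at which $x_j\le\delta$ for some $j\in S$. Choose $\delta$ so small that $U\subset\Omega$, that $\Delta(x)=|x|$ on $U$, and that $a_l(x_l)$ is bounded away from zero on $U$ for $l\notin S$. Because $\gamma\le\gamma_0<J-1$, integrating first over the coordinates other than $x_l$ shows that

$$\int_Uu_l(x_l)^2|x|^{-\gamma}\,dx\le c\quad\text{for }l\notin S. \tag{11}$$

Set

$$F=\frac{fg}{g(0)}+u\Big(1-\frac g{g(0)}\Big)-\sum_{l\notin S}u_l.$$

Since $|g(x)-g(0)|\le c|x|^\theta$, it follows from (11) that $\int_UF^2|x|^{-\gamma}\le c(1+I(\gamma'))$. By (1), the functions $\sum_{l\in S}u_l$ and $F$ have the same mean on the section $x_j=s$, for $j\in S$ and almost every $s\le\delta$.

For $j\in S$ let $w_j=u_j1_{(0,\delta]}$, and define

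$$\phi_j(s)=\sum_{l\in S}\alpha_j^{-1}\int_{K_j}w_l(sx_l),\qquad s>0.$$

For $s$ below a fixed positive number, $\phi_j(s)$ is the mean of $F$ on the section $x_j=s$. For large $s$ it vanishes. In between, its $L^2$ norm is at most $c$. Set $a=(\gamma-J)/2$, so that $-J/2\le a<-\sigma$. By Jensen's inequality,

$$\int_0^\infty\phi_j(s)^2s^{-2a-1}\,ds\le c\big(1+I(\gamma')\big). \tag{12}$$

Consider the Mellin transform $\tilde w(\lambda)=\int_0^\infty w(s)s^{-\lambda-1}ds$. The Paley–Wiener theorem (Rudin, 1987, Theorem 19.2) takes the following form for a function $w$ that vanishes beyond $s_0$. The integral $\int|w|^2s^{-2a-1}ds$ is finite if and only if $s_0^\lambda\tilde w(\lambda)$ is analytic in $\operatorname{Re}\lambda<a$ with bounded $L^2$ norms on the vertical lines there. In that case, $2\pi$ times the integral is the limit of the squared norms of $\tilde w$ as $\operatorname{Re}\lambda\uparrow a$.

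Since $\|u_j\|\le c$, the vector $\tilde w=(\tilde w_j)$ has this property in the half-plane $\operatorname{Re}\lambda<-J/2$. By (2), it satisfies $G\tilde w=\tilde\phi$ there. By (12), $\tilde\phi$ has the property in $\operatorname{Re}\lambda<a$.

By Lemma 2 and the definition of $\sigma$, there is an $\eta>0$ such that $G^{-1}$ is analytic for $-J/2-\eta\le\operatorname{Re}\lambda<-\sigma$. It has finitely many poles on the line $\operatorname{Re}\lambda=-\sigma$, and it tends to the identity at infinity in the strip. So for some $\kappa'$ its squared norm is at most $c(J-2\sigma-\gamma)^{-\kappa'}$ when $-J/2-\eta\le\operatorname{Re}\lambda\le a$. Thus $G^{-1}\tilde\phi$ continues $\tilde w$ to $\operatorname{Re}\lambda<a$, and

$$\int_0^\delta u_j(s)^2s^{J-1-\gamma}\,ds\le c\,(J-2\sigma-\gamma)^{-\kappa'}\big(1+I(\gamma')\big)\quad\text{for }j\in S.$$

This and (11) bound the contribution to $I(\gamma)$ of a neighborhood of the tip. Away from the tips $\Delta^{-\gamma}$ is bounded, so (10) holds. $\square$

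PROOF OF LEMMA 4. Write $[w]_j(s)$ for the integral of $w$ over the hyperplane $x_j=s$. Let $\lambda$ be a zero of $\det G$ with $\operatorname{Re}\lambda=-\sigma_v$, and set $\nu=-J-\lambda$. Then $\operatorname{Re}\nu=\sigma_v-J\in(-J,-J/2)$. By Lemma 2 there is a $b\ne0$ with $G(\nu)b=0$. Let $\chi$ be a smooth function equal to one on $[0,1]$ and zero on $[2,\infty)$, and set

$$\zeta(x)=\sum_{l\in S}b_l\,\chi(x_l)\,x_l^\nu$$

on $K$, with $\zeta=0$ elsewhere. This function is integrable, but it is not square integrable near the origin. For $j\in S$ the marginal $[\zeta]_j$ is smooth on $(0,\infty)$ and vanishes for large $s$. It also vanishes for small $s$, since $G(\nu)b=0$.

We first construct a smooth $\psi$, with compact support in the interior of $K$, such that $[\psi]_j=[\zeta]_j$ for $j\in S$. Choose such a function $\psi_0$ subject only to $\int\psi_0=\int\zeta$. Then

$$B_j(s)=\int_0^s\big([\zeta]_j-[\psi_0]_j\big)$$

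is smooth and has compact support in $(0,\infty)$. Let $H_j$ be a smooth function on $K\setminus\{0\}$, homogeneous of degree $1-J$, whose restriction to $K_j$ has integral one and vanishes near the boundary of $K_j$. The function $\partial_j\{B_j(x_j)H_j(x)\}$ has $j$th marginal $B_j'$, and all its other marginals are zero. Hence

$$\psi=\psi_0+\sum_{j\in S}\partial_j\{B_j(x_j)H_j(x)\}$$

has the required marginals.

Set $\omega=\zeta-\psi$ and $\omega_t(x)=t^\nu\omega(x/t)$, and define $\zeta_t$ and $\psi_t$ similarly. Then $[\omega_t]_j=0$ for $j\in S$, and $\int|\omega_t|=ct^{\sigma_v}\to0$ as $t\to0$.

If there is an $l\notin S$, then $\sigma_v>1/2$ by hypothesis. Set $\sigma'=\min(\sigma_v,3/4)$. Since $\omega$ has bounded support and $|\omega(x)|\le c|x|^{\sigma'-J}$, we have $|[\omega]_l(s)|\le c|s|^{\sigma'-1}$. Thus $[\omega]_l$ is square integrable, and by scaling,

$$\int|[\omega_t]_l(s)|^2\,ds=O(t^{2\sigma_v-1})\to0. \tag{13}$$

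Fix $\delta>0$ so small that, for $t\le\delta$, the functions $\zeta_t$ and $\psi_t$ are supported in the set $U$ of the preceding proof. Let $f$ be continuous, and write $\Pi f=\sum_j u_j$ and $e=f-\Pi f$. The function $\zeta_\delta-\zeta_t$ is bounded and additive on $\Omega$, so it is orthogonal to $e$. Consequently $\int e(\psi_t-\psi_\delta)=\int e(\omega_\delta-\omega_t)$. Since $\omega_\delta-\omega_t$ is bounded, Fubini's theorem gives

$$\int e\psi_t=\int e\psi_\delta+\int f(\omega_\delta-\omega_t)-\sum_{l\notin S}\int u_l(s)\,[\omega_\delta-\omega_t]_l(s)\,ds.$$

For $l\notin S$, Lemma 1 shows that the norm of $u_l$ in $L^2(ds)$, over the range of $x_l$ on $U$, is at most $c\|f\|$. By (13), the right side therefore converges as $t\to0$ to

$$\Lambda f=\int f\omega_\delta+\int e\psi_\delta-\sum_{l\notin S}\int u_l(s)\,[\omega_\delta]_l(s)\,ds.$$

This functional is linear and bounded in the supremum norm, and $|\Lambda f-\int f\omega_\delta|\le c\|f\|$. If $\Lambda$ were zero, then $|\int f\omega_\delta|\le c\|f\|$ would hold for every continuous $f$. That is impossible, because $\omega_\delta$ is not square integrable. Since $|t^\nu|=t^{\sigma_v-J}$, the lemma follows. $\square$

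## REFERENCES

BREIMAN, L. and FRIEDMAN, J. H. (1985). Estimating optimal transformations for multiple regression and correlation. *J. Amer. Statist. Assoc.* **80** 580–598.

FERRERE, B., GAMBOA, F. and LOUBES, J.-M. (2026). Minimax additive regression under unknown dependent designs. arXiv:2609.39212.

GIRAULT, V. and RAVIART, P.-A. (1986). *Finite Element Methods for Navier–Stokes Equations.* Springer, Berlin.

HUANG, J. Z. (1998). Projection estimation in multiple regression with application to functional ANOVA models. *Ann. Statist.* **26** 242–272.

KONDRAT'EV, V. A. (1967). Boundary problems for elliptic equations in domains with conical or angular points. *Trans. Moscow Math. Soc.* **16** 227–313.

LEE, Y. K., MAMMEN, E., NIELSEN, J. P. and PARK, B. U. (2015). Asymptotics for in-sample density forecasting. *Ann. Statist.* **43** 620–651.

MAMMEN, E., LINTON, O. and NIELSEN, J. (1999). The existence and asymptotic properties of a backfitting projection algorithm under weak conditions. *Ann. Statist.* **27** 1443–1490.

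MAZ'YA, V. G. and PLAMENEVSKII, B. A. (1977). On the coefficients in the asymptotics of solutions of elliptic boundary value problems in domains with conical points. *Math. Nachr.* **76** 29–60.

MOFFATT, H. K. (1964). Viscous and resistive eddies near a sharp corner. *J. Fluid Mech.* **18** 1–18.

NEMIROVSKI, A., JUDITSKY, A., LAN, G. and SHAPIRO, A. (2009). Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.* **19** 1574–1609.

RUDIN, W. (1987). *Real and Complex Analysis,* 3rd ed. McGraw-Hill, New York.

STONE, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* **10** 1040–1053.

STONE, C. J. (1985). Additive regression and other nonparametric models. *Ann. Statist.* **13** 689–705.

STONE, C. J. (1994). The use of polynomial splines and their tensor products in multivariate function estimation. *Ann. Statist.* **22** 118–171.

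WAHL, M. (2014). A theory of nonparametric regression in the presence of complex nuisance components. arXiv:1403.1088.
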